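# WHERE SPACE-FILLING DESIGNS OVER SETS SPEND THEIR LABELS: COLLAPSE ONTO THE UNIFORM MEASURE AND A ZADOR–SANOV TRANSITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When labels for set-valued inputs are expensive, it is natural to select inputs that cover Wasserstein space. We ask where such designs place their labels, and show that the optimal ones are far from evenly spread. Consider a smallest design covering all $N$-element multisets in $[0,1]^D$ at a prescribed radius, and let $M$ be its size. If $1\ll\log M\ll N$, it places about $M^{Z(\mu)}$ labels near a measure $\mu$ with density $f$, where $Z(\mu)=(\int f^{D/(D+1)})^{D+1}$. If $\log M\gg N\gg1$, the allocation instead obeys Sanov's law. In both regimes, almost every selected set is close to the uniform measure. We prove the same collapse for exact maximin designs, for scalar elements in the first regime and in every dimension in the second. For permutation-aware maximin sampling (PAMS), we determine the exponent within a factor $2^D$, which confines almost all labels to the vicinity of a nowhere dense set. The main tool is a sharp local asymptotic formula for the metric entropy of Wasserstein space.

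## 1 INTRODUCTION

Anonymous (2027) studies permutation-invariant functions that are Lipschitz in the Wasserstein distance and bounds their learning complexity independently of the set size $N$. To save labels, that paper proposes PAMS, which repeatedly selects the candidate farthest from those already chosen. Its justification is an error bound involving the coverage radius of the selected sets.

The coverage radius measures whether every region receives a label. An averaged training loss also depends on how many labels each region receives. In a Euclidean cube there is no conflict, since farthest-point sampling gives every fixed ball a nonvanishing share. That fact rests on a volume comparison, which is unavailable in Wasserstein space. We therefore ask: *how does a design that covers Wasserstein space distribute its labels?*

Our contributions are as follows.

▷ **Sharp local entropy.** In Sec. 4.1, we show that covering a small neighborhood of $\mu$ at radius $\varepsilon$ takes about $\exp(\kappa_DZ(\mu)\varepsilon^{-D})$ balls, with one constant $\kappa_D$ for all $\mu$.

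▷ **Exact allocation laws.** In Secs. 4.2 and 4.3, we find the allocation of optimal covers on both sides of $\log M\asymp N$. Neither law contains an unknown constant, and the first is independent of $N$.

▷ **Concentration of maximin sampling.** In Sec. 5, we show that every limiting distribution of PAMS on dense pools has nowhere dense support. We also prove collapse theorems for exact maximin designs.

## 2 RELATED WORK

Earlier work on the size of Wasserstein space concerns orders of growth (Table 1). Order estimates cannot locate a design, because the regions being compared differ only in the constant multiplying $\varepsilon^{-D}$. We do not claim the order $\varepsilon^{-D}$ as new.

Table 1: Results on the entropy $H$ (log covering number) of Wasserstein space.

| Study | Result | Precision |
|---|---|---|
| Bolley et al. (2007) | $H=\mathcal O(\varepsilon^{-D}\log(1/\varepsilon))$ | Upper bound |
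| Kloeckner (2012); Berger & Bochi (2021) | $H=\varepsilon^{-D+o(1)}$ | Growth exponent |
| Im & Jeon (2026) | Entropy of Wasserstein balls | Exact order |
| This paper | $H\sim\kappa_DZ\varepsilon^{-D}$ locally | **Leading term** |

The quantity $Z^{1/D}$ appears in Zador's theorem on quantizing a single measure (Zador, 1982; Graf & Luschgy, 2000). We borrow the cube subdivision and Hölder optimization of that theory. Here, however, each center is itself a measure, and transport couples the cubes. A similar boundary difficulty is familiar in bipartite matching (Barthe & Bordenave, 2013).

Minimax and maximin designs go back to Johnson et al. (1990). Farthest-point selection was analyzed by Gonzalez (1985), and its quasi-uniformity in Euclidean domains by Pronzato & Zhigljavsky (2021). Greedy maximum coverage is used for active learning by Yehuda et al. (2022). To our knowledge, the limiting distribution of these designs in Wasserstein space has not been studied.

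## 3 PROBLEM SETTING

### 3.1 Wasserstein Space

Fix $D\ge1$, and let $\lambda$ be Lebesgue measure on $\mathcal K=[0,1]^D$. Let $\mathcal P$ be the compact space of probability measures on $\mathcal K$ with the Wasserstein-1 distance $W$. We identify $N$-element multisets with their empirical measures, which form $\mathcal P_N\subset\mathcal P$.

For $A\subset\mathcal P$, write $A^r=\{\mu:W(\mu,A)\le r\}$. Let $H(A,\varepsilon)$ be the logarithm of the least number of closed $\varepsilon$-balls, centered in $\mathcal P$, that cover $A$. Put $H(\varepsilon)=H(\mathcal P,\varepsilon)$.

**Definition 3.1** (Allocation exponent). Let $s=D/(D+1)$, and let $f$ be the density of the absolutely continuous part of $\mu$. Define
$$Z(\mu)=\Big(\int f^s\,d\lambda\Big)^{D+1},\qquad Z(A)=\sup_{\mu\in A}Z(\mu).$$

In all theorems, $G$ is an arbitrary nonempty open subset of $\mathcal P$ and $A$ is an arbitrary nonempty closed subset.

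### 3.2 Designs

A *pool* is a closed set $\mathcal U\subset\mathcal P$, with *mesh* $\delta=\sup_\mu W(\mu,\mathcal U)$. A *design* is a finite set $S\subset\mathcal U$ of size $M$. We consider four kinds, each with a scale $\varepsilon$.

- A **minimum cover** is a smallest $S$ with $\mathcal U\subset S^\varepsilon$.
- A **greedy cover** repeatedly selects the candidate whose $\varepsilon$-ball contains the most uncovered candidates, until none remain. For this design we assume $\log|\mathcal U|\le M^{o(1)}$.
- A **PAMS design** starts anywhere and repeatedly selects a candidate farthest from those already selected. Its scale is its final coverage radius over $\mathcal U$.
- A **maximin design** maximizes the least pairwise distance among $M$-element subsets of $\mathcal U$. Its scale is that distance.

We study sequences of pools and designs with $M\to\infty$. Such a sequence *collapses* if $|S\cap A|/M\to0$ for every closed $A$ not containing $\lambda$.

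**Assumption 1** (Dense pools). $\delta=o((\log M)^{-1/D})$.

By Lemma A.2, this holds for $\mathcal U=\mathcal P_N$ whenever $\log M=o(N)$.

## 4 MAIN RESULTS

### 4.1 Sharp Local Entropy

**Theorem 4.1.** *There is $\kappa_D\in(0,\infty)$ such that*
$$\liminf_{\varepsilon\to0}\varepsilon^DH(G,\varepsilon)\ge\kappa_DZ(G),\qquad \limsup_{\varepsilon\to0}\varepsilon^DH(A,\varepsilon)\le\kappa_DZ(A).$$
*In particular, $H(\varepsilon)\sim\kappa_D\varepsilon^{-D}$.*

The upper bound uses different resolutions in different parts of the cube. For the lower bound, we first show that transport between cells can be removed at negligible entropy cost. We then assemble rescaled copies of a cover near $\mu$ into a cover near $\lambda$, whose size is known. The proof is in Appendix A.

### 4.2 Subexponential Budgets

**Theorem 4.2** (Zador regime). *Under Assumption 1, minimum covers and greedy covers satisfy $\log M\sim\kappa_D\varepsilon^{-D}$ and*
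$$\liminf\frac{\log|S\cap G|}{\log M}\ge Z(G),\qquad\limsup\frac{\log|S\cap A|}{\log M}\le Z(A).$$
*They collapse: for fixed $r>0$, the fraction of selected sets at distance at least $r$ from $\lambda$ is at most $M^{-r^2/D+o(1)}$.*

For example, let $D=1$ and consider the sets with at least 90% of their elements in $[0,1/2]$. They receive $M^{0.8+o(1)}$ labels, since $(\sqrt{0.45}+\sqrt{0.05})^2=0.8$. The proof is in Appendix B.

### 4.3 Superexponential Budgets

A different law applies once the design resolves individual elements.

**Theorem 4.3** (Sanov regime). *Let $\mathcal U=\mathcal P_N$, with $N\to\infty$ and $(\log M)/N\to\infty$. Minimum covers satisfy*
$$\liminf\frac1N\log\frac{|S\cap G|}{M}\ge-\inf_{\mu\in G}\mathrm{KL}(\mu\|\lambda),\qquad \limsup\frac1N\log\frac{|S\cap A|}{M}\le-\inf_{\mu\in A}\mathrm{KL}(\mu\|\lambda).$$

These designs still collapse, but every nonempty open set now receives $M^{1-o(1)}$ labels. Thus the $N$-independent law of Theorem 4.2 does not extend to $\log M\gg N$. The proof is in Appendix C.

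### 4.4 Discussion

**Optimal label complexity.** From labels on $S$, the least worst-case uniform error over $L_F$-Lipschitz targets is $L_F$ times the coverage radius. Nearest-neighbor prediction attains this value, and the targets $\pm L_FW(\cdot,S)$ show that it is necessary. By Theorem 4.1, the optimal error on $\mathcal P_N$ is therefore
$$(1+o(1))\,L_F(\kappa_D/\log M)^{1/D}\qquad\text{for }1\ll\log M\ll N.$$

**Averaged training losses.** On a collapsing design, the constant predictor $F(\lambda)$ has mean squared training error at most $L_F^2M^{-1}\sum_{\mu\in S}W(\mu,\lambda)^2\to0$. This holds for every $L_F$-Lipschitz target $F$. At any fixed tolerance, a constant is thus eventually an approximate empirical risk minimizer. Yet for $F=W(\cdot,\lambda)$, it errs by at least $1/4$ on every set of identical elements. The coverage bound of Anonymous (2027, Proposition F.1) uses the maximum training error, which therefore cannot be replaced by the root mean square error.

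## 5 MAXIMIN SAMPLING

We now turn to designs chosen for separation.

**Theorem 5.1** (PAMS). *Under Assumption 1, with any initialization and tie-breaking, PAMS designs satisfy*
$$\liminf\frac{\log|S\cap G|}{\log M}\ge2^{-D}Z(G),\qquad\limsup\frac{\log|S\cap A|}{\log M}\le2^DZ(A).$$
*The upper bound also holds for maximin designs. For both kinds, every weak limit of the uniform distribution on $S$ is supported on the closed, nowhere dense set $\mathcal Z=\{Z\ge2^{-D}\}$.*

In particular, the 1-Lipschitz target $W(\cdot,\mathcal Z)$ is positive at every finite multiset, yet the zero predictor has vanishing mean squared error on the PAMS sample.

Exact optimization of the separation gives full collapse in two cases.

**Theorem 5.2** (Maximin designs).

*(a) If $D=1$, Assumption 1 holds, and $\lambda\notin A$, then $|S\cap A|\le M^{1-c}$ eventually, for some $c=c(A)>0$.*

*(b) For every $D$, in the regime of Theorem 4.3, maximin designs satisfy the upper bound of that theorem.*

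The proofs are in Appendices B and C.

## 6 CONCLUSION

Optimal covers of Wasserstein space spend almost all their labels near a single measure. The share of every other region is governed by Zador's functional for subexponential budgets and by relative entropy for superexponential budgets.

Several questions remain open. (i) We do not determine $\kappa_D$ or the law in the window $\log M\asymp N$. (ii) We do not prove full collapse for PAMS, or for maximin designs with $D\ge2$ and subexponential budgets. (iii) Our results are asymptotic and concern dense pools, so they do not contradict the small-budget gains reported by Anonymous (2027) on i.i.d. data.

## APPENDIX

## A PROOF OF THE LOCAL ENTROPY FORMULA

We establish the global limit, then the local upper bound, and finally the local lower bound.

The *$k$-grid* consists of the $n=k^D$ closed cubes $Q_j$ of side $1/k$ that tile $\mathcal K$. After assigning shared faces by a fixed rule, every $\mu$ decomposes as $\sum_jp_j\mu_j$ with $\mu_j\in\mathcal P(Q_j)$. We repeatedly use three facts.

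- $W(\sum p_j\mu_j,\sum p_j\nu_j)\le\sum p_jW(\mu_j,\nu_j)$.
- $\mathcal P(Q_j)$ is a copy of $\mathcal P$ with distances divided by $k$.
- A fixed number of masses can be *recorded* to accuracy $\mathcal O(\varepsilon^2)$ at entropy cost $\mathcal O(\log(1/\varepsilon))$.

### A.1 The Allocation Exponent

**Lemma A.1.** *With the infimum taken over continuous $w>0$ on $\mathcal K$,*
$$Z(\mu)=\inf_w\Big(\int w\,d\mu\Big)^D\int w^{-D}d\lambda.\tag{1}$$
*Hence $Z$ is upper semicontinuous. Moreover, $Z(\lambda)=1$ and $Z(\mu)\le1-W(\mu,\lambda)^2/D$.*

*Proof.* Hölder's inequality for $f^s=(fw)^sw^{-s}$ gives "$\le$" in (1).

For the converse, approximation in $L^1(\mu+\lambda)$ lets us use any Borel $w$ bounded away from $0$ and $\infty$. Set $f=\infty$ on a Lebesgue-null set carrying the singular part of $\mu$, and take $w=(\min(f,R)+\eta)^{-1/(D+1)}$. Then $\lim_{R\to\infty}\int w\,d\mu\le\int f^s$ and $\int w^{-D}\le\int(f+\eta)^s$. Letting $\eta\to0$ proves (1).

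Finally, interpolation between the exponents $1/2$ and $1$, followed by Le Cam's inequality, gives $Z(\mu)\le(\int\sqrt f)^2\le1-\mathrm{TV}(\mu,\lambda)^2$. Now use $W\le\sqrt D\,\mathrm{TV}$. □

By compactness and upper semicontinuity, decreasing nonempty closed sets satisfy
$$Z(A_i)\downarrow Z\big(\textstyle\bigcap_iA_i\big).\tag{2}$$

### A.2 The Global Limit

**Lemma A.2.** *The limit $\kappa_D=\lim_{\varepsilon\to0}\varepsilon^DH(\varepsilon)$ exists in $(0,\infty)$, and $H(\varepsilon)\le C_0\varepsilon^{-D}$ for all $\varepsilon>0$, with $C_0=C_0(D)$. The mesh of $\mathcal P_N$ is at most $5\sqrt D\,N^{-1/D}$.*

*Proof.* **Step 1: round the masses.** Order the grid so that consecutive cubes share a face. Round the partial sums of $p$ down to multiples of $1/T$, for an integer $T$, to obtain a probability vector $q$. For $\nu_j\in\mathcal P(Q_j)$, summation by parts gives $\sum(p_j-q_j)\nu_j=\sum_{j<n}e_j(\nu_j-\nu_{j+1})$ with $|e_j|\le1/T$. By Kantorovich duality,
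$$W\Big(\sum p_j\nu_j,\sum q_j\nu_j\Big)\le\frac{2\sqrt D\,n}{kT}.$$
Taking $T=N$, $k=\lfloor N^{1/D}\rfloor$, and Dirac masses at the cube centers proves the mesh bound.

**Step 2: subdivide.** For $T=tn$ with $t$ a positive integer, there are at most $\binom{T+n}{n}\le(e(1+t))^n$ vectors $q$. Covering each $\mathcal P(Q_j)$ at radius $u/k$ yields
$$H\Big(\frac{u+2\sqrt D/t}{k}\Big)\le k^D\big(H(u)+1+\log(1+t)\big).$$
Since $H(\sqrt D)=0$, the choice $u=\sqrt D$, $t=1$ gives the bound $C_0\varepsilon^{-D}$. For general $u,t$, letting $k\to\infty$ gives
$$\limsup_{\varepsilon\to0}\varepsilon^DH(\varepsilon)\le(u+2\sqrt D/t)^D\big(H(u)+1+\log(1+t)\big).$$
Take $t=\lceil u^{-2}\rceil$, and let $u\to0$ along a sequence attaining $\liminf u^DH(u)$. This proves that the limit exists.

**Step 3: prove positivity.** We use a coding argument, as in Berger & Bochi (2021). In each cube, put mass $1/n$ at the center shifted by $\pm1/(4k)$ in the first coordinate. The Varshamov–Gilbert bound gives at least $e^{n/8}$ sign patterns at mutual Hamming distance at least $n/4$. The corresponding measures are $1/(8k)$-separated, so $H(1/(17k))\ge k^D/8$. □

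### A.3 The Local Upper Bound

**Lemma A.3.** *The upper bound of Theorem 4.1 holds. Moreover, $\varepsilon^DH(U,\varepsilon)\to\kappa_D$ for every open $U$ containing $\lambda$.*

*Proof.* Fix $a>Z(A)^{1/D}$. By (1) and compactness, $A$ is covered by finitely many sets
$$E_w=\Big\{\mu:\int w\,d\mu<a\Big\},\qquad\int w^{-D}d\lambda=1.\tag{3}$$
Fix one such $w$ and a grid, and let $w_j=\min_{Q_j}w$. Cover $\mathcal P(Q_j)$ at radius $\varepsilon w_j/a$ and record the masses. Since $\sum p_jw_j\le a$ on $E_w$, this covers $E_w$ at radius $\varepsilon+\mathcal O(\varepsilon^2)$. Lemma A.2 gives
$$\limsup\varepsilon^DH(E_w,\varepsilon)\le\kappa_Da^D\sum_j(kw_j)^{-D}.$$
The sum tends to $1$ as $k\to\infty$. Take the finite union and let $a\downarrow Z(A)^{1/D}$.

For the second claim, Lemma A.1 gives $Z(\mathcal P\setminus U)<1$. Thus $\mathcal P\setminus U$ can be covered by $o(e^{H(\varepsilon)})$ balls, and $U$ requires $(1-o(1))e^{H(\varepsilon)}$. □

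### A.4 Removing Transport Between Cells

Fix a grid and a probability vector $p$ with positive entries. For tuples $\boldsymbol\mu=(\mu_j)$, define
$$X=\prod_j\mathcal P(Q_j),\qquad d(\boldsymbol\mu,\boldsymbol\nu)=\sum_jp_jW(\mu_j,\nu_j),\qquad\iota\boldsymbol\mu=\sum_jp_j\mu_j.$$
Let $H_X$ be the entropy of $(X,d)$, with centers in $X$. The map $\iota$ can shrink distances, but the next lemma shows that it cannot lower the leading term of the entropy.

**Lemma A.4.** *For every $\eta>0$, $H_X((1+\eta)\varepsilon)\le H(\iota X,\varepsilon)+o(\varepsilon^{-D})$.*

*Proof.* For signed measures use the norm
$$\|\sigma\|=\sup\Big\{\int\varphi\,d\sigma:\mathrm{Lip}(\varphi)\le1,\ |\varphi|\le\sqrt D\Big\}.$$
It equals $W$ on differences of probability measures.

**Step 1: boundary layers have negligible entropy.** Let $\Gamma=\bigcup_j\partial Q_j$. Let $\mathcal E_\varepsilon$ consist of the nonnegative measures $\sigma$ of mass at most one with $\int\mathrm{dist}(x,\Gamma)\,d\sigma\le\varepsilon$.

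The closed sets $A_t=\mathcal E_t\cap\mathcal P$ decrease, as $t\to0$, to a set of singular measures. By (2) and Lemma A.3, $H(A_\varepsilon,c\varepsilon)=o(\varepsilon^{-D})$ for every fixed $c>0$. Any $\sigma\in\mathcal E_\varepsilon$ becomes a member of $A_\varepsilon$ when its missing mass is placed at the origin. Recording that mass, we can partition $\mathcal E_\varepsilon$ into $\exp(o(\varepsilon^{-D}))$ classes of norm diameter at most $\eta\varepsilon/(2n)$.

**Step 2: project the transport plan.** Take a smallest $\varepsilon$-cover of $\iota X$. For $\boldsymbol\mu\in X$, choose a center $\nu$ and a plan $\pi$ from $\mu=\iota\boldsymbol\mu$ to $\nu$ of cost at most $\varepsilon$. Split it into the plans $\pi_j=p_j\frac{d\mu_j}{d\mu}(x)\,\pi$, whose second marginals $\beta_j$ sum to $\nu$.

Let $p_j\nu_j$ be the image of $\beta_j$ under nearest-point projection onto $Q_j$. This projection does not increase distances to points of $Q_j$, so $d(\boldsymbol\mu,\boldsymbol\nu)\le\varepsilon$.

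**Step 3: count the projected centers.** Writing $Q_j^\circ$ for the interior in $\mathbb R^D$, we have
$$p_j\nu_j=\nu|_{Q_j^\circ}-\sigma_j^-+\sigma_j^+.\tag{4}$$
Here $\sigma_j^-=\sum_{i\ne j}\beta_i|_{Q_j^\circ}$, and $\sigma_j^+$ is the projection of $\beta_j|_{\mathcal K\setminus Q_j^\circ}$. The measure $\sigma_j^+$ is supported on $\Gamma$. The mass in $\sigma_j^-$ came from outside $Q_j^\circ$, so it traveled at least its distance to $\Gamma$. Hence both measures lie in $\mathcal E_\varepsilon$.

Tag $\boldsymbol\mu$ with $\nu$ and the classes of the $2n$ measures $\sigma_j^\pm$. By (4), equal tags give $d(\boldsymbol\nu,\boldsymbol\nu')\le\eta\varepsilon$. One $\boldsymbol\nu$ per tag therefore covers $X$ at radius $(1+\eta)\varepsilon$. □

### A.5 Reassembly Near the Uniform Measure

**Lemma A.5.** *Let $a_j=p_j/k$ and $z=(\sum_ja_j^s)^{1/s}$. Then $\liminf\varepsilon^DH_X(\varepsilon)\ge\kappa_Dz^D$.*

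*Proof.* After rescaling its factors, $X$ is the product of $n$ copies of $\mathcal P$ with metric $\sum a_jW(\mu_j,\nu_j)$.

**Step 1: lay out the copies.** Fix $\eta\in(0,1)$, and divide $\mathcal K$ into slabs of volumes $v_j=(a_j/z)^s$. For a sufficiently large fixed integer $R$, the interior of slab $j$ contains $R$ disjoint closed cubes of volume $(1-\eta)v_j/R$ each. Arrange the cubes into $R$ groups, each containing one cube from every slab. The closure $\mathcal K_0$ of the remaining region has volume $\eta$.

Let $U$ be the set of measures that give mass less than $2\eta$ to $\mathcal K_0$ and, for every $j$, mass less than $v_j/R$ to each cube of slab $j$. This set is open and contains $\lambda$.

**Step 2: cover $U$.** For $\mu\in U$, the mass of a cube in slab $j$ times its side length is at most
$$(v_j/R)^{1+1/D}=\frac{a_j}{zR^{1+1/D}}.$$
In each group, approximate the tuple of rescaled conditional measures using an $\varepsilon$-cover of $X$. The total error over all $R$ groups is at most $\varepsilon'=\varepsilon/(zR^{1/D})$.

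Approximate the conditional measure on the remaining region at radius $\varepsilon'/\sqrt\eta$. This adds error at most $2\sqrt\eta\,\varepsilon'$. Recording the masses gives, for small $\varepsilon$,
$$H\big(U,(1+3\sqrt\eta)\varepsilon'\big)\le RH_X(\varepsilon)+C_0\eta^{D/2}(\varepsilon')^{-D}+\mathcal O(\log(1/\varepsilon)).$$

**Step 3: pass to the limit.** Multiply by $(\varepsilon')^D=\varepsilon^D/(z^DR)$ and apply Lemma A.3:
$$\kappa_D(1+3\sqrt\eta)^{-D}\le z^{-D}\liminf\varepsilon^DH_X(\varepsilon)+C_0\eta^{D/2}.$$
Now let $\eta\to0$. □

### A.6 Proof of Theorem 4.1

Only the lower bound remains. Let $\mu\in G$ have cell masses $m_j$, and set $p_j=(1-t)m_j+t/n$. Every member of $\iota X$ is within $\sqrt D(t+1/k)$ of $\mu$. Thus $\iota X\subset G$ for small $t>0$ and large $k$.

Jensen's inequality gives $\int_{Q_j}f^s\le(m_j/k)^s$, so $z^D\ge(1-t)^DZ(\mu)$. Lemmas A.4 and A.5 yield
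$$\liminf\varepsilon^DH(G,\varepsilon)\ge\kappa_D(1-t)^DZ(\mu).$$
Let $t\to0$ and take the supremum over $\mu\in G$. □

## B PROOFS FOR DENSE POOLS

### B.1 Local Optimality and Scale

**Lemma B.1.** *Suppose that $J$ balls of radius $\varepsilon$, centered in $\mathcal U$, cover $\mathcal U\cap A^\varepsilon$. Then $|S\cap A|\le J$ for a minimum cover, and $|S\cap A|\le(1+\log|\mathcal U|)J$ for a greedy cover.*

*Proof.* Replacing $S\cap A$ by the $J$ centers preserves coverage, which proves the first claim.

For the second, use the charging argument of Chvátal (1979). When a selected center covers $u$ new candidates, charge each of them $1/u$. If a given ball centered in $\mathcal U$ still has $i$ uncovered candidates, the greedy rule ensures $u\ge i$. That ball therefore receives total charge at most $1+\log|\mathcal U|$. Centers in $A$ charge only candidates in $A^\varepsilon$, so summing over the $J$ balls proves the claim. □

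**Lemma B.2.** *Under Assumption 1, all four kinds of design satisfy $\varepsilon\to0$, $\delta=o(\varepsilon)$, and $\liminf\varepsilon^D\log M\ge\kappa_D$. Covers and PAMS designs also satisfy*
$$\liminf\varepsilon^D\log|S\cap G|\ge\kappa_DZ(G).\tag{5}$$

*Proof.* Maximin designs are $\varepsilon$-separated by definition. PAMS designs are too, since each selection distance is at least the final coverage radius. For both, $\log M\le H(\varepsilon/3)$. For covers, Lemma B.1 gives $(1-o(1))\log M\le H(\varepsilon/2)$. Hence $\varepsilon\to0$.

In every case, at most $M$ balls of radius $\varepsilon$ cover $\mathcal U$. For maximin designs, take as centers a maximal subset with pairwise distances exceeding $\varepsilon$, which has fewer than $M$ members by optimality. Consequently,
$$\log M\ge H(\varepsilon+\delta)\sim\kappa_D(\varepsilon+\delta)^{-D}.$$
Assumption 1 then forces $\delta=o(\varepsilon)$, and the bound on $\log M$ follows.

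Finally, for $\mu\in G$, the set $S\cap G$ eventually covers a fixed small open ball around $\mu$ at radius $\varepsilon+\delta$. Theorem 4.1 gives (5). □

### B.2 Proof of Theorem 4.2

Fix $r>0$. Cover $A^r$ at radius $\varepsilon-\delta$, and move the centers into the pool. Lemma B.1 gives
$$\log|S\cap A|\le H(A^r,\varepsilon-\delta)+o(\log M).$$
With $A=\mathcal P$, this and Lemma B.2 show that $\log M\sim\kappa_D\varepsilon^{-D}$. For general $A$, apply Theorem 4.1 and let $r\to0$ using (2). The lower bound is (5), and the collapse rate follows from Lemma A.1. □

### B.3 Proof of Theorem 5.1

A ball of radius less than $\varepsilon/2$ contains at most one member of $S$. By Theorem 4.1,
$$\limsup\varepsilon^D\log|S\cap A|\le2^D\kappa_DZ(A).$$
Taking $A=\mathcal P$ and using Lemma B.2 gives $\kappa_D-o(1)\le\varepsilon^D\log M\le2^D\kappa_D+o(1)$. Together with (5), these estimates prove both exponent bounds.

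By (2), every $\mu\notin\mathcal Z$ has a closed neighborhood $A$ with $2^DZ(A)<1$. Its share of labels tends to zero, so $\mu$ lies outside the support of every weak limit. The set $\mathcal Z$ is closed by Lemma A.1. It is nowhere dense because it misses the finitely supported measures, which are dense. □

### B.4 Proof of Theorem 5.2(a)

We turn the members of $S\cap A$ into a much larger family with better separation.

**Step 1: fix the cell masses.** Since $Z(A)<1$, finitely many sets $E_w$ from (3), with $a<1$, cover $A$. It suffices to bound $|S\cap E_w|$. With $w_j=\min_{Q_j}w$, choose $k$ so that $b=\sum_j(kw_j)^{-1}<1/a$. Then choose $\eta>0$ with $(1-\eta)^2>ab$.

By pigeonholing, some $S'\subset S\cap E_w$ with $|S'|\ge\varepsilon^{\mathcal O(1)}|S\cap E_w|$ has all its mass vectors within $\mathcal O(\varepsilon^2)$ of one of them, say $q$. Then $\sum q_jw_j\le a$, and distinct members of $S'$ satisfy
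$$\sum_jq_jW(\mu_j,\mu_j')\ge\varepsilon-\mathcal O(\varepsilon^2).$$

**Step 2: expand the distances.** Divide $[0,1]$ into consecutive intervals of lengths $(1-\eta)/(bkw_j)$, followed by one of length $\eta$. Given $\mu\in S'$, put a rescaled copy of $\mu_j$ on interval $j$, with mass $(1-\eta)q_jw_j/a$.

The remaining mass is at least $\eta$. Put it on the last interval according to a rescaled measure $\xi$, chosen from a $(2\varepsilon/\eta^2)$-separated family in $\mathcal P$. By Lemma A.2, this family can have at least $e^{c_1/\varepsilon}$ members, for some $c_1>0$.

On the line, $W$ is the $L^1$ distance between distribution functions. It is therefore additive over these intervals, and two of the constructed measures are at distance at least
$$\frac{(1-\eta)^2}{ab}\sum_jq_jW(\mu_j,\mu_j')+\eta^2W(\xi,\xi').$$

**Step 3: use optimality.** We have at least $|S'|e^{c_1/\varepsilon}$ measures with separation at least $(1+c_2)\varepsilon$, for some $c_2>0$. Since $\delta=o(\varepsilon)$, moving them into the pool leaves their separation above $\varepsilon$. Optimality of $S$ forces $|S'|e^{c_1/\varepsilon}<M$. The claim follows because $\log M\le H(\varepsilon/3)=\mathcal O(1/\varepsilon)$. □

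## C PROOFS FOR SUPEREXPONENTIAL BUDGETS

Let $\mathbb P_N$ be the law of the empirical measure of $N$ independent uniform points in $\mathcal K$. We use two published results.

- **Sanov's theorem** (Dembo & Zeitouni, 1998): $\liminf N^{-1}\log\mathbb P_N(G)\ge-\inf_G\mathrm{KL}(\cdot\|\lambda)$ and $\limsup N^{-1}\log\mathbb P_N(A)\le-\inf_A\mathrm{KL}(\cdot\|\lambda)$.
- **The Rogers–Zong bound** (1997): for convex bodies $T,B\subset\mathbb R^d$ with $d\ge3$, at most $(d\log d+d\log\log d+5d)\,\mathrm{vol}(T-B)/\mathrm{vol}(B)$ translates of $B$ cover $T$.

By lower semicontinuity and compactness, $\inf_{A^r}\mathrm{KL}\to\inf_A\mathrm{KL}$ as $r\to0$. Both remaining upper bounds therefore follow once we prove, for each fixed $r>0$,
$$|S\cap A|/M\le e^{o(N)}\mathbb P_N(A^r).\tag{6}$$

### C.1 Counting Types

The *type* of a multiset is its vector of cell counts on a grid. Consider first a grid with $n=\mathcal O(\varepsilon^{-D})$ cells of diameter less than $\varepsilon$. One multiset per type forms an $\varepsilon$-cover, and an $\varepsilon$-separated design has at most one member per type. For both kinds of design, $M\le\binom{n+N}{N}\le(e(1+n/N))^N$. Since $(\log M)/N\to\infty$, we obtain $N\varepsilon^D\to0$.

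Now fix $r>0$ and a coarse $k_0$-grid with $n_0$ cells of diameter less than $r/2$. Refine it to a $k$-grid with $n=k^D$ cells, where $N^{1/D}\ll k\ll1/\varepsilon$.

**Lemma C.1.** *The number of fine types meeting $A^\varepsilon$ is at most $e^{o(N)}n^N\mathbb P_N(A^r)/N!$.*

*Proof.* A coarse type $(N_j)$ has probability $N!\,n_0^{-N}/\prod_jN_j!$. Since $N=o(n)$, its number of refinements is
$$\prod_j\binom{n/n_0+N_j-1}{N_j}\le\frac{(n/n_0+N)^N}{\prod_jN_j!}=e^{o(N)}\frac{n^N}{N!}\,\mathbb P_N\big(\text{type }(N_j)\big).$$
Every coarse type meeting $A^\varepsilon$ is eventually contained in $A^r$. Sum over these types. □

Each fine type lies in the image of a cube $T\subset\mathbb R^{DN}$ of side $1/k$. Equip $\mathbb R^{DN}$ with the norm $N^{-1}\sum_i|u_i|$, whose distance dominates $W$, and let $B$ be its $\varepsilon$-ball.

### C.2 Proof of Theorem 4.3

**Step 1: bound the counts from below.** Put $V=N!\,\mathrm{vol}(B)$. On $\mathcal P_N$, the distance $W$ is attained by a permutation. Hence every $\varepsilon$-ball centered in $\mathcal P_N$ has $\mathbb P_N$-probability at most $V$. It follows that $M\ge1/V$, and that eventually
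$$|S\cap G|\ge\mathbb P_N(G')/V\tag{7}$$
for every fixed open ball $G'$ whose closure lies in $G$.

**Step 2: bound the counts from above.** Let $Q$ be a fine cell, and put $\beta=\sqrt{k/\varepsilon}$. Since $\beta\varepsilon\to0$ and $\beta/k\to\infty$,
$$\mathrm{vol}(T+B)\le e^{\beta N\varepsilon}\Big(\int_{\mathbb R^D}e^{-\beta\,\mathrm{dist}(y,Q)}dy\Big)^N=e^{o(N)}n^{-N}.$$
By the Rogers–Zong bound, $e^{o(N)}n^{-N}/\mathrm{vol}(B)$ translates of $B$ cover $T$. Projecting their centers onto $\mathcal K^N$ preserves coverage. Lemmas B.1 and C.1 give
$$|S\cap A|\le e^{o(N)}\mathbb P_N(A^r)/V.$$

**Step 3: normalize.** Dividing by $M\ge1/V$ proves (6). Taking $A=\mathcal P$ gives $M\le e^{o(N)}/V$. With (7) and Sanov's theorem, this proves the lower bound after optimizing over $G'$. □

### C.3 Proof of Theorem 5.2(b)

Let $P$ be the largest size of an $\varepsilon$-separated subset of $T$ in the above norm. Each fine type contains at most $P$ members of $S$, so Lemma C.1 gives
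$$|S\cap A|\le e^{o(N)}Pn^N\mathbb P_N(A^r)/N!.\tag{8}$$
It remains to bound $M$ from below.

**Step 1: copy the packing.** Fix $\eta>0$. Place $n'\sim(1+2\eta)^{-D}n$ cubes of side $(1+\eta)/k$ in $\mathcal K$, on a lattice of spacing $(1+2\eta)/k$. Call a collection of $N$ cubes *sparse* if any two are farther apart than a cube's diameter. There are at least $(n'-CN)^N/N!$ sparse collections, where $C$ depends only on $D$.

Dilating the packing of $T$ gives $P$ multisets on each sparse collection, with one point in each cube. Matching within cubes is optimal, so these multisets are $(1+\eta)\varepsilon$-separated in $W$.

**Step 2: remove conflicts.** Say that two collections conflict if they carry multisets within distance $\varepsilon$. The matching then shifts the cube indices by vectors $u_i\in\mathbb Z^D$ with
$$\sum_i\|u_i\|_\infty\le Nk\varepsilon/\eta=o(N).$$
There are $e^{o(N)}$ such tuples. Greedy selection therefore retains an $e^{-o(N)}$ fraction of the collections, with no conflicts among them.

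**Step 3: use optimality.** The resulting design has separation greater than $\varepsilon$, so it has fewer than $M$ members. Hence
$$M\ge e^{-o(N)}(1+2\eta)^{-DN}Pn^N/N!.$$
Since $\eta$ is arbitrary, combining this with (8) proves (6). □
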